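# Forgetting and Chaos in Wasserstein Exponential Smoothing: A Dissipation Law for Gaussian Data and Its Converse

Claude

*Autonomous unpublished manuscript*

## Abstract

Exponential smoothing is useful because it forgets its starting value. [Sep26] extended the Wasserstein smoother of [Mat+26] to Gaussian distributions on $\mathbb R^d$, where the state space is positively curved and forgetting had to be assumed. We decide when it holds. First, we prove that every update contracts volumes of dimension $n=d(d-1)/2$ in an explicit conformal rescaling of the Bures–Wasserstein metric. Second, for $d=2$ the rescaled space is hyperbolic three-space and $n=1$. The bivariate filter is therefore a contraction for every smoothing parameter and every nondegenerate observation, and it forgets exponentially along stationary ergodic data with a logarithmic moment. Third, for $d\ge3$ we prove a converse. An orientation-preserving embedding of the space of correlation matrices into itself is a smooth limit of filter maps if and only if it does not increase the volume $(\det C)^{-d/2}dC$. Consequently, for every smoothing parameter, periodic nondegenerate Gaussian data can make the filter robustly chaotic, and suitable data make it simulate any finite automaton. Gaussian Wasserstein smoothing always forgets exactly when $d\le2$.

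**Keywords:** exponential smoothing; Bures–Wasserstein geometry; filter stability; hyperbolic space; controllability; chaos.

## 1 Introduction

Two runs of the recursion $x_t=(1-\theta)x_{t-1}+\theta y_t$ on the same data approach each other at rate $(1-\theta)^t$. The forecast is thus a function of the recent past, and the initialization does not matter. For nonlinear filters this property is called invertibility, and their estimation theory starts from it [Bou93; SM06].

Wasserstein exponential smoothing (WES) applies the recursion to probability distributions, with transport geodesics in place of segments [Mat+26]. On the line it is linear in quantile functions, so it forgets at the classical rate. [Sep26] defines the filter on $\mathbb R^d$ and writes it explicitly for Gaussians. The guarantees given there rest on a bounded-geometry assumption, which postulates that the update contracts in some chart. The question of where such an assumption holds is left open.

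Existing results do not settle it. Geodesic updates contract in nonpositive curvature [Stu03], but Gaussian Wasserstein space has the opposite sign of curvature [Tak11]. Stability estimates for transport maps, such as those of [Man+24], give contraction only when $1-\theta$ is small compared with the conditioning. The update is also a stochastic gradient step for the barycenter problem, whose convergence is known in every dimension [Che+20; Alt+21]. Those theorems compare one trajectory with the barycenter. They do not show that two trajectories merge at a fixed step size.

**Contributions.** Write $n=d(d-1)/2$.

1. **A dissipation law (Section 3).** We find a Riemannian metric, independent of $\theta$ and of the data, in which every update contracts $n$-dimensional volume.

2. **Unconditional forgetting in the plane (Section 4).** For $d=2$ this metric is hyperbolic and the law is a contraction of distances. We obtain a global two-trajectory inequality with no boundedness assumption and an essentially optimal rate.

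3. **Universality from dimension three (Section 5).** On correlation matrices, every orientation-preserving embedding allowed by the dissipation law is a limit of filter maps. The filter can have $n-1$ unstable directions, which is the maximum possible, and it can be robustly chaotic.

The search for a hidden contraction metric follows the example of Bougerol's treatment of the Kalman filter [Bou93]. The proof of universality uses Lie saturation from control theory [JK81], in the spirit of controllability on diffeomorphism groups [AC09]. One step adapts the method of wedge products and invariant modules from the theory of the volume density property [And90; KK16]. Universality of a similar kind is known for Hénon-like maps [Tur03]. To our knowledge, the three theorems below are new.

## 2 Background

### 2.1 The Gaussian filter

Fix $\theta\in(0,1)$ and, unless stated otherwise, $d\ge2$. Let $\mathbb S$ be the cone of positive definite $d\times d$ matrices and $\overline{\mathbb S}$ its closure. Means follow classical exponential smoothing, so we identify Gaussians with their covariances. For a state $\Sigma\in\mathbb S$ and an observation $S\in\overline{\mathbb S}$, the update is [Sep26, Prop. 3]

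$$\Phi_S(\Sigma)=M\Sigma M,\qquad M=(1-\theta)I+\theta A,\qquad A=\Sigma^{-1/2}(\Sigma^{1/2}S\Sigma^{1/2})^{1/2}\Sigma^{-1/2}.\tag{1}$$

Here $A=A(\Sigma,S)$ is the optimal map, and $A\Sigma A=S$. We call $\Phi_{1:t}=\Phi_{S_t}\circ\dots\circ\Phi_{S_1}$ a *filter map*. Convergence of maps, functions and tensor fields always means locally uniform convergence of all derivatives.

For $S\in\mathbb S$, diagonalizing $\Sigma^{1/2}S\Sigma^{1/2}$ gives the standard formula

$$A(\Sigma,S)=\frac2\pi\int_0^\infty(\Sigma+\tau^2S^{-1})^{-1}\,d\tau.\tag{2}$$

Hence $A$ decreases in $\Sigma$ and increases in $S$ for the Loewner order $\preceq$.

### 2.2 Bures–Wasserstein geometry

On $\mathbb S$, the distance $W_2$ is the Riemannian distance of the metric [Tak11; BJL19]

$$g_\Sigma(H,H)=\operatorname{Tr}(V\Sigma V),\qquad\text{where }V\Sigma+\Sigma V=H.\tag{3}$$

**Lemma 1** (Basic estimates)**.** *The map $S\mapsto\Phi_S$ is continuous on $\overline{\mathbb S}$. With $\|\cdot\|$ the operator norm,*

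$$\lambda_{\min}(A)\ge\sqrt{\frac{\lambda_{\min}(S)}{\|\Sigma\|}},\qquad\lambda_{\min}(\Phi_S\Sigma)\ge\theta^2\lambda_{\min}(S),\qquad\|\Phi_S\Sigma\|^{1/2}\le(1-\theta)\|\Sigma\|^{1/2}+\theta\|S\|^{1/2}.\tag{4}$$

*Moreover,*

$$W_2(\Phi_S\Sigma,\Phi_S\Sigma')\ge(1-\theta)\,W_2(\Sigma,\Sigma').\tag{5}$$

The proof is in Appendix A.1. Inequality (5) expresses nonnegative curvature and points in the wrong direction for forgetting.

### 2.3 Correlation matrices

Let $\mathcal C\subset\mathbb S$ be the $n$-dimensional set of matrices with unit diagonal. Let $r:\mathbb S\to\mathcal C$ send a covariance to its correlation matrix. For $i<j$, let $p_{ij}$ be the partial correlation of variables $i,j$ given variables $1,\dots,i-1$.

The $p_{ij}$ identify $\mathcal C$ diffeomorphically with $(-1,1)^n$. In these coordinates $\det C=\prod(1-p_{ij}^2)$ and $dC=\prod(1-p_{ij}^2)^{(d-1-i)/2}dp_{ij}$ [LKJ09]. Put

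$$x_{ij}=\int_0^{p_{ij}}(1-p^2)^{-(i+1)/2}\,dp.\tag{6}$$

Then $x:\mathcal C\to\mathbb R^n$ is a diffeomorphism, and $dx=(\det C)^{-d/2}dC$. The first coordinate is Fisher's transform $x_{12}=\operatorname{artanh}c_{12}$. Jacobians and divergences on $\mathcal C$ are taken in these *Fisher coordinates*.

## 3 A dissipation law

**Definition 1** (The rescaled metric)**.** For a matrix $Q$ with positive eigenvalues $\lambda_1,\dots,\lambda_d$, set

$$\Lambda(Q)=\prod_{i<j}\Big(\frac1{\lambda_i}+\frac1{\lambda_j}\Big),\qquad\text{and define}\qquad\gamma_\Sigma=\Lambda(\Sigma)^{1/n}g_\Sigma.\tag{7}$$

**Theorem 1** (Dissipation law)**.** *Let $\Sigma\in\mathbb S$, $S\in\overline{\mathbb S}$, and*

$$q=q(\Sigma,S)=\frac{1-\theta}{1-\theta+\theta\,\lambda_{\min}(A(\Sigma,S))}\le1.\tag{8}$$

*The product of the $n$ largest singular values of $D\Phi_S(\Sigma)$, measured in $\gamma$, is at most $q^n$. That is, the update multiplies $n$-dimensional $\gamma$-volumes at $\Sigma$ by at most $q^n$.*

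*Proof idea.* The full Jacobian of $\Phi_S$, in dimension $n+d$, can be computed exactly. By (5), the $d$ smallest singular values cannot be small, which bounds the product of the other $n$. Positive curvature thus supplies the upper bound. The full proof is in Appendix A.2. □

**Corollary 1** (At most $n-1$ unstable directions)**.** *If the data lie in a compact subset of $\mathbb S$, then the $n$-th largest singular value of $D\Phi_{1:t}(\Sigma_0)$ decays exponentially for every $\Sigma_0$.*

Indeed, (4) keeps the trajectory in a compact subset of $\mathbb S$ and keeps $q$ away from $1$. The next fact, proved in Appendix A.3, links the law to the Fisher coordinates.

**Proposition 1** (Volume of correlation matrices)**.** *The $\gamma$-volume on $\mathcal C$ is a constant multiple of $dx$.*

## 4 The bivariate filter always forgets

For $d=2$ we have $n=1$ and $\gamma=\operatorname{Tr}(\Sigma^{-1})\,g$. Write $\rho$ for the distance of $\gamma$.

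**Theorem 2** (Hyperbolic contraction)**.** *Let $d=2$. The map*

$$\xi(\Sigma)=\big(\Sigma_{11}-\Sigma_{22},\ 2\Sigma_{12},\ 2\sqrt{\det\Sigma}\,\big)\tag{9}$$

*is an isometry from $(\mathbb S,\gamma)$ onto the hyperbolic half-space $\{\xi_3>0\}$ with metric $|d\xi|^2/\xi_3^2$. For all $\Sigma,\Sigma'\in\mathbb S$ and $S\in\overline{\mathbb S}$,*

$$\boxed{\,e^{\rho(\Phi_S\Sigma,\,\Phi_S\Sigma')}-1\le q(\Sigma,S)\,\big(e^{\rho(\Sigma,\Sigma')}-1\big).\,}\tag{10}$$

*Consequently, any two trajectories driven by the same data satisfy*

$$\frac{W_2(\Sigma_t,\Sigma'_t)}{\lambda_{\min}(\Sigma_t)^{1/2}}\le e^{\rho(\Sigma_t,\Sigma_t')}-1\le\big(e^{\rho(\Sigma_0,\Sigma_0')}-1\big)\prod_{s=1}^tq(\Sigma_{s-1},S_s).\tag{11}$$

The proof is in Appendix A.4. On matrices of trace one, (9) is the known hemisphere model of the $2\times2$ Bures metric [Hüb92]. What is new is that the hyperbolic metric of the surrounding half-space is contracted.

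**Corollary 2** (Forgetting)**.** *Let $d=2$.*

1. (Bounded data) *If $\alpha I\preceq S_t\preceq\beta I$ with $\alpha>0$, and $\delta=\sqrt{\alpha/\beta}$, then any two trajectories satisfy $W_2(\Sigma_t,\Sigma_t')=O(\bar q^{\,t})$, where $\bar q=(1-\theta)/(1-\theta+\theta\delta)$.*
2. (Stationary data) *Let $(S_t)_{t\in\mathbb Z}$ be stationary and ergodic, with $\mathbb E\log^+\|S_0\|<\infty$ and $\mathbb P(\det S_0>0)>0$. There is a unique $\mathbb S$-valued trajectory that is jointly stationary with the data, and it is a function of present and past observations. Almost surely, every trajectory approaches it exponentially fast in $\rho$ and in $W_2$.*
3. (Multiplicative noise) *Let $S_t=G_t\Sigma_{t-1}G_t$ and $\Sigma_t=\Phi_{S_t}\Sigma_{t-1}$, with $G_t\in\mathbb S$ i.i.d. Almost surely, the filter started from any other state approaches $\Sigma_t$ exponentially fast in $\rho$.*

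The proof is in Appendix A.5. Part 3 covers compounding covariance noise, the regime that [Sep26, Section 11] presents as outside bounded geometry.

**Remark 1** (Sharpness)**.** Let $\Sigma$ and $S$ be diagonal, with vectors of standard deviations $\sigma$ and $s$. Differentiating (13) below shows that the update multiplies an infinitesimal off-diagonal entry by

$$(1-\theta)\,\frac{\langle(1-\theta)\sigma+\theta s,\ s\rangle}{\langle\sigma,s\rangle}.\tag{12}$$

For $\sigma=(\varepsilon,1)$ and $s=(1,\varepsilon)$ this diverges as $\varepsilon\to0$. So the update is not nonexpansive in $W_2$, contrary to [Sep26, Remark 1], and a change of metric is necessary.

Now let $s$ alternate between $(1,\delta)$ and $(\delta,1)$. There is a periodic trajectory through $\sigma=(1-\theta+\delta,\ 1+(1-\theta)\delta)/(2-\theta)$, along which (12) equals

$$1-\frac{2\theta(2-\theta)\delta}{(1-\theta)(1+\delta^2)+2\delta}\ \ge\ 1-4(1-\bar q).$$

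The gap $1-\bar q$ is therefore optimal within a factor of four, for all $\theta$ and $\delta$.

**Remark 2** (General planar laws)**.** Forgetting does not extend to arbitrary distributions on $\mathbb R^2$. Let the state put mass $\frac12$ within $\varepsilon$ of each of $\pm z$, and let the observation do the same at $\pm w$. If $\langle z,w\rangle>0$ and $\varepsilon$ is small, monotonicity forces the optimal plan to match $z$ with $w$. The new state has the same form, with centers $\pm((1-\theta)z+\theta w)$. When $\pm w$ alternates between $\pm e_1$ and $\pm e_2$, the two choices $z=(1-\theta,\pm1)/(2-\theta)$ give centers of period two that never merge.

## 5 Universality in dimension three and above

An observation supported on one coordinate axis changes the marginal variances of the state and preserves its correlations. Nearly degenerate data can therefore reset the variances while keeping the correlation matrix in memory. For $d\ge3$ they can also transform this memory almost arbitrarily.

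**Definition 2** (Realizable maps)**.** A smooth map $\mathbb S\to\mathbb S$ is *realizable* if it is a limit of filter maps whose observations are positive definite.

**Theorem 3** (Converse of the dissipation law)**.** *Let $d\ge3$ and $\theta\in(0,1)$, and let $F:\mathcal C\to\mathcal C$ be an orientation-preserving smooth embedding. Then*

$$F\circ r\ \text{ is realizable}\quad\Longleftrightarrow\quad\det DF\le1\ \text{ everywhere}.$$

*Proof idea.* Necessity follows from Theorem 1 and Proposition 1. For sufficiency, rank-one observations applied at very unequal marginal scales tilt variable $i$ toward a normalized combination of variables $j$ and $k$. The normalization depends on $c_{jk}$, so one correlation controls the speed of another. This is where three variables are needed. The brackets of these motions generate all divergence-free fields, and one dissipative motion then gives all fields of nonpositive divergence. The full proof is in Appendix B.1. □

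Use $(x(r(\Sigma)),\log\Sigma_{11},\dots,\log\Sigma_{dd})$ as global coordinates on $\mathbb S$. Split them as $(u,v)$, where $u$ consists of the first $m$ Fisher coordinates. For $m<n$ the volume constraint disappears.

**Corollary 3** (Arbitrary dynamics)**.** *Let $d\ge3$. The map $(u,v)\mapsto(f(u),0)$ is realizable for every smooth $f:\mathbb R^m\to\mathbb R^m$ if $2m\le n$. It is realizable for every orientation-preserving diffeomorphism $f$ if $m\le n-1$.*

Properties that are stable under perturbation pass from realizable maps to actual filters, and then hold for all time.

**Corollary 4** (Instability, memory and chaos)**.** *Let $d\ge3$ and $\theta\in(0,1)$. All observations below are positive definite.*

1. (Instability) *Some periodic data sequence has a periodic trajectory with $n-1$ unstable directions.*
2. (Memory) *For every finite automaton there are disjoint balls $B_j\subset\mathbb S$, one for each state, and a block of observations for each input letter, with the following property. The block for a letter maps each $B_j$ into the ball of the successor of $j$ under that letter.*
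3. (Chaos) *There are periodic data, a nonempty open set $U\subset\mathbb S$ and $c>0$ such that, for every $\Sigma_0\in U$ and every nonempty open $B\subset U$,*
$$\liminf_{t\to\infty}\frac1t\log\|D\Phi_{1:t}(\Sigma_0)\|\ge c,\qquad\liminf_{t\to\infty}\operatorname{diam}_{W_2}\Phi_{1:t}(B)\ge c.$$

*For some $\varepsilon>0$, parts 2 and 3 persist when every observation is perturbed arbitrarily by at most $\varepsilon$.*

Both corollaries are proved in Appendix B.2. Part 1 shows that Corollary 1 is sharp.

**Remark 3** (Heavy smoothing does not help)**.** Repeating an observation $k$ times equals one update with parameter $1-(1-\theta)^k$. The construction in part 3 is stable under small changes of this parameter. Hence one fixed finite set of Gaussians produces chaos for all sufficiently small $\theta$, when each is repeated a suitable number of times.

## 6 Discussion

**Merits.** One inequality explains both behaviors. The filter always dissipates volumes of dimension $d(d-1)/2$. For bivariate data these are lengths, and forgetting follows. For $d\ge3$ dissipation leaves room for stretching, and Theorem 3 shows that the filter can use all of it on correlation matrices. The results also apply to the cyclic incremental gradient method for Bures–Wasserstein barycenters, which is the same recursion.

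**Limitations.** The data constructed in Section 5 are badly conditioned, and we give no bound on their condition numbers or periods. We do not claim that chaos is typical of observed series. The positive theorem concerns the covariance recursion (1) and fails for general planar laws by Remark 2. We do not study estimation of $\theta$.

**Resolved questions and what remains.** For every $\theta\in(0,1)$, each of the following statements holds if and only if $d\le2$.

- For all data in a compact subset of $\mathbb S$, any two trajectories merge.
- Some metric inducing the usual topology on $\mathbb S$ makes every update nonexpansive.

Both are classical for $d=1$ and follow from Section 4 for $d=2$. For $d\ge3$ they are refuted by parts 2 and 3 of Corollary 4, respectively. Whether nondegenerate i.i.d. observations can prevent forgetting when $d\ge3$ remains open.

## References

[AC09] A. A. Agrachev and M. Caponigro. "Controllability on the group of diffeomorphisms". In: *Ann. Inst. H. Poincaré Anal. Non Linéaire* 26 (2009), pp. 2503–2509.

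[AGS08] L. Ambrosio, N. Gigli, and G. Savaré. *Gradient Flows in Metric Spaces and in the Space of Probability Measures*. 2nd ed. Birkhäuser, 2008.

[Alt+21] J. M. Altschuler, S. Chewi, P. Gerber, and A. J. Stromme. "Averaging on the Bures–Wasserstein manifold: dimension-free convergence of gradient descent". In: *NeurIPS* 34 (2021).

[And90] E. Andersén. "Volume-preserving automorphisms of $\mathbb C^n$". In: *Complex Variables* 14 (1990), pp. 223–235.

[BJL19] R. Bhatia, T. Jain, and Y. Lim. "On the Bures–Wasserstein distance between positive definite matrices". In: *Expo. Math.* 37 (2019), pp. 165–191.

[Bou93] P. Bougerol. "Kalman filtering with random coefficients and contractions". In: *SIAM J. Control Optim.* 31 (1993), pp. 942–959.

[Che+20] S. Chewi, T. Maunu, P. Rigollet, and A. J. Stromme. "Gradient descent algorithms for Bures–Wasserstein barycenters". In: *COLT* (2020), pp. 1276–1304.

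[Hir76] M. W. Hirsch. *Differential Topology*. Springer, 1976.

[Hüb92] M. Hübner. "Explicit computation of the Bures distance for density matrices". In: *Phys. Lett. A* 163 (1992), pp. 239–242.

[JK81] V. Jurdjevic and I. Kupka. "Control systems on semi-simple Lie groups and their homogeneous spaces". In: *Ann. Inst. Fourier* 31.4 (1981), pp. 151–179.

[KH95] A. Katok and B. Hasselblatt. *Introduction to the Modern Theory of Dynamical Systems*. Cambridge University Press, 1995.

[KK16] S. Kaliman and F. Kutzschebauch. "On algebraic volume density property". In: *Transform. Groups* 21 (2016), pp. 451–478.

[LKJ09] D. Lewandowski, D. Kurowicka, and H. Joe. "Generating random correlation matrices based on vines and extended onion method". In: *J. Multivariate Anal.* 100 (2009), pp. 1989–2001.

[Man+24] T. Manole, S. Balakrishnan, J. Niles-Weed, and L. Wasserman. "Plugin estimation of smooth optimal transport maps". In: *Ann. Statist.* 52 (2024), pp. 966–998.

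[Mat+26] T. Matsubara, P. Jiang, M.-N. Tran, and W. Y. Chen. "Wasserstein exponential smoothing for distributional time series forecasting". arXiv:2606.05560 (2026).

[Ply74] R. V. Plykin. "Sources and sinks of A-diffeomorphisms of surfaces". In: *Math. USSR-Sb.* 23 (1974), pp. 233–253.

[Sep26] A. Sepúlveda-Jiménez. "Geodesic and adapted exponential smoothing: Wasserstein smoothing for multivariate distributions and the laws of stochastic processes". Preprint, May 2026.

[SM06] D. Straumann and T. Mikosch. "Quasi-maximum-likelihood estimation in conditionally heteroscedastic time series: a stochastic recurrence equations approach". In: *Ann. Statist.* 34 (2006), pp. 2449–2495.

[Stu03] K.-T. Sturm. "Probability measures on metric spaces of nonpositive curvature". In: *Contemp. Math.* 338 (2003), pp. 357–390.

[Tak11] A. Takatsu. "Wasserstein geometry of Gaussian measures". In: *Osaka J. Math.* 48 (2011), pp. 1005–1026.

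[Tur03] D. Turaev. "Polynomial approximations of symplectic dynamics and richness of chaos in non-hyperbolic area-preserving maps". In: *Nonlinearity* 16 (2003), pp. 123–135.

## A Proofs for Sections 2–4

### A.1 Proof of Lemma 1 (basic estimates)

*Continuity.* By (1), $A$ is jointly continuous on $\mathbb S\times\overline{\mathbb S}$. For $S\in\mathbb S$, (2) bounds its $k$-th derivative in $\Sigma$ by

$$\frac{2\,k!}\pi\int_0^\infty\big(\lambda_{\min}(\Sigma)+\tau^2/\|S\|\big)^{-k-1}d\tau.$$

This bound is locally uniform in $\Sigma$ and uniform for bounded $S$. By the Arzelà–Ascoli theorem, continuity holds with all derivatives, up to the boundary of $\overline{\mathbb S}$.

*The bounds (4).* We may assume $S\in\mathbb S$. The first bound follows from the monotonicity in (2). With $K=A^{-1}$ we have

$$\Sigma=KSK,\qquad\Phi_S(\Sigma)=K_+SK_+,\qquad K_+=(1-\theta)K+\theta I=KM.\tag{13}$$

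The second bound follows from $K_+\succeq\theta I$. The third is the triangle inequality for $\|K_+S^{1/2}\|$.

*Inequality (5).* Put $\tau=1-\theta$, $a=W_2^2(S,\Sigma)$ and $a'=W_2^2(S,\Sigma')$. The curvature inequality [AGS08, Thm. 7.3.2] states that, for every $\Gamma$,

$$W_2^2(\Phi_S\Sigma,\Gamma)\ge\theta W_2^2(S,\Gamma)+\tau W_2^2(\Sigma,\Gamma)-\theta\tau a.$$

Take $\Gamma=\Phi_S\Sigma'$, so that $W_2^2(S,\Gamma)=\tau^2a'$. The same inequality along the other geodesic gives $W_2^2(\Sigma,\Gamma)\ge\theta a+\tau W_2^2(\Sigma,\Sigma')-\theta\tau a'$. After substitution the terms in $a$ and $a'$ cancel, leaving (5). □

### A.2 Proof of Theorem 1 (dissipation law)

By Lemma 1 we may assume $S\in\mathbb S$. Write $\Sigma_+=\Phi_S(\Sigma)$.

Let $Q$ be diagonalizable with positive eigenvalues $\lambda_i$. The operator $L_Q:H\mapsto QH+HQ^\top$ on symmetric matrices has eigenvalues $\lambda_i+\lambda_j$ for $i\le j$. Hence

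$$\det L_Q=2^d(\det Q)^d\,\Lambda(Q).\tag{14}$$

The derivative of $K\mapsto KSK$ is $L_{KS}$. By (13) and (14), the Jacobian of $\Phi_S$ for Lebesgue measure is

$$(1-\theta)^{n+d}(\det M)^d\,\frac{\Lambda(K_+S)}{\Lambda(KS)}.$$

The matrices $K$ and $M$ commute, so $K_+\succeq\lambda_{\min}(M)K$. Each ordered eigenvalue of $S^{1/2}K_+S^{1/2}$ is therefore at least $\lambda_{\min}(M)$ times the corresponding eigenvalue of $S^{1/2}KS^{1/2}$. The last ratio is thus at most $\lambda_{\min}(M)^{-n}$, and $q=(1-\theta)/\lambda_{\min}(M)$.

By (3), $g_\Sigma(H,H)=\frac12\operatorname{Tr}(H\,L_\Sigma^{-1}H)$. So the volume density of $g$ is a constant multiple of

$$(\det\Sigma)^{-d/2}\Lambda(\Sigma)^{-1/2}.\tag{15}$$

Since $\det\Sigma_+=(\det M)^2\det\Sigma$, the Jacobian of $\Phi_S$ for $g$ is at most

$$(1-\theta)^d\,q^n\,\big(\Lambda(\Sigma)/\Lambda(\Sigma_+)\big)^{1/2}.$$

By (5), all $n+d$ singular values of $D\Phi_S$ for $g$ are at least $1-\theta$. The product of the $n$ largest is therefore at most $q^n(\Lambda(\Sigma)/\Lambda(\Sigma_+))^{1/2}$. Passing from $g$ to $\gamma$ multiplies each singular value by $(\Lambda(\Sigma_+)/\Lambda(\Sigma))^{1/(2n)}$, which proves the claim. □

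### A.3 Proof of Proposition 1 (volume of correlation matrices)

In the parametrization (3), the $g$-gradient of the function $\Sigma_{ii}$ corresponds to $V=2e_ie_i^\top$. These gradients have Gram matrix $4I$ on $\mathcal C$. By the coarea formula, the $g$-volume on $\mathcal C$ is a constant multiple of (15) times $dC$. Passing to $\gamma$ multiplies $n$-dimensional volume by $\Lambda^{1/2}$, leaving $(\det C)^{-d/2}dC=dx$. □

### A.4 Proof of Theorem 2 (hyperbolic contraction)

*The isometry.* Since $|\xi|=\operatorname{Tr}\Sigma$, the map $\xi$ is a diffeomorphism onto the half-space. Let $f=\operatorname{Tr}(\Sigma^{1/2}\Sigma'\Sigma^{1/2})^{1/2}$, so that $W_2^2(\Sigma,\Sigma')=|\xi|+|\xi'|-2f$. For $2\times2$ matrices,

$$f^2=\operatorname{Tr}(\Sigma\Sigma')+2\sqrt{\det\Sigma\det\Sigma'}=\tfrac12\big(|\xi||\xi'|+\langle\xi,\xi'\rangle\big).$$

Hence $|\xi-\xi'|^2=W_2^2(\Sigma,\Sigma')\,(|\xi|+|\xi'|+2f)$. Letting $\Sigma'\to\Sigma$ gives $|d\xi|^2=4\operatorname{Tr}(\Sigma)\,g$. Dividing by $\xi_3^2=4\det\Sigma$ gives $\gamma$.

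*The contraction.* Let $\Sigma(s)$, $0\le s\le R$, be the unit-speed $\gamma$-geodesic from $\Sigma$ to $\Sigma'$. At any base point $\Gamma$, a tangent vector $H=V\Gamma+\Gamma V$ satisfies

$$\|\Gamma^{-1/2}H\Gamma^{-1/2}\|\le2\lambda_{\min}(\Gamma)^{-1/2}\|V\Gamma^{1/2}\|\le2\sqrt{\gamma_\Gamma(H,H)}.$$

Thus $\dot\Sigma(s)\preceq2\Sigma(s)$, and so $\Sigma(s)\preceq e^{2s}\Sigma$. By monotonicity and homogeneity of $A$, we get $A(\Sigma(s),S)\succeq e^{-s}A(\Sigma,S)$.

Put $\ell=\theta\lambda_{\min}(A(\Sigma,S))/(1-\theta)$, so that $q=1/(1+\ell)$. Theorem 1 with $n=1$ bounds the length of the image of the geodesic:

$$\rho(\Phi_S\Sigma,\Phi_S\Sigma')\le\int_0^R\frac{ds}{1+\ell e^{-s}}=\log\frac{e^R+\ell}{1+\ell}.$$

This is (10). The $g$-speed of the geodesic is $(\operatorname{Tr}\Sigma(s)^{-1})^{-1/2}\le e^s\lambda_{\min}(\Sigma)^{1/2}$. Integration gives the first inequality of (11), and iteration of (10) gives the second. □

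### A.5 Proof of Corollary 2 (forgetting)

(1) The trajectory started at $\beta I$ stays below $\beta I$ and has $q\le\bar q$ at every step, by (4). Use it as the reference trajectory in (11).

(2) The moment condition gives $\log^+\|S_t\|=o(|t|)$ almost surely. Hence

$$R_t=1+\theta\sum_{k\ge0}(1-\theta)^k\|S_{t-k}\|^{1/2}$$

is finite and stationary, and $\log R_t=o(t)$ as $t\to\infty$. Let $\Sigma^{(k)}_t$ be the trajectory started from $I$ at time $k$. By (4), $\|\Sigma^{(k)}_t\|^{1/2}\le R_t$, and its factor $q$ at time $t$ is at most

$$\bar q_t=\frac{1-\theta}{1-\theta+\theta\lambda_{\min}(S_t)^{1/2}/R_{t-1}}.$$

This sequence is stationary and ergodic, with $\mathbb E\log\bar q_0<0$.

Since $\Phi_S(I)=((1-\theta)I+\theta S^{1/2})^2$, (9) gives $\rho(I,\Phi_SI)\le C_\theta(1+\log^+\|S\|)$. By (11) and the ergodic theorem, $\rho(\Sigma_t^{(k)},\Sigma_t^{(k-1)})$ decays exponentially as $k\to-\infty$. Hyperbolic space is complete, so there is a limit $\Sigma_t^*$. It is a stationary trajectory, depends only on $(S_s)_{s\le t}$, and satisfies $\|\Sigma_t^*\|^{1/2}\le R_t$.

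Taking $\Sigma^*$ as the reference in (11) gives exponential attraction in both distances. Any other jointly stationary trajectory has a stationary distance to $\Sigma^*$ that tends to zero, so the two coincide.

(3) Here $A(\Sigma_{t-1},S_t)=G_t$. The factors in (11) are thus i.i.d. and strictly less than $1$, and the law of large numbers applies to their logarithms. □

## B Proofs for Section 5

### B.1 Proof of Theorem 3 (converse of the dissipation law)

Composition is continuous in our topology, so the realizable maps form a closed semigroup. So does

$$\mathcal T=\{F\in C^\infty(\mathcal C,\mathcal C):F\circ r\text{ is realizable}\}.$$

By Theorem 1, realizable maps do not increase $n$-dimensional $\gamma$-volume. Since $r$ is the identity on $\mathcal C$, Proposition 1 gives $|\det DF|\le1$ for all $F\in\mathcal T$. This proves necessity. We now prove sufficiency.

**Step 1: elementary maps.** By Lemma 1, $\Phi_S$ is realizable for singular $S$ too. For $S=yy^\top\ne0$ we have $A=yy^\top/\sqrt{y^\top\Sigma y}$.

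The observation $s^2e_ie_i^\top$, with $s\ge0$, preserves $r(\Sigma)$. It multiplies all standard deviations by $1-\theta$ and then adds $\theta s$ to the $i$-th. Apply $N$ zero observations followed by one such observation on each axis, and let $N\to\infty$. This shows that $r_D(\Sigma)=D\,r(\Sigma)D$ is realizable for every positive diagonal $D$. In particular $\mathrm{Id}\in\mathcal T$.

Next, $r\circ\Phi_{yy^\top}\circ r_D=G_{a,b}\circ r$, where

$$G_{a,b}(C)=r(NCN^\top),\qquad N=I+\frac{ba^\top}{\sqrt{a^\top Ca}},\qquad a=Dy,\quad b=\frac\theta{1-\theta}D^{-1}y.$$

Every pair $(a,b)$ with all $a_ib_i>0$ arises in this way. By closedness,

$$G_{a,b}\in\mathcal T\qquad\text{whenever }a\ne0\text{ and }a_ib_i\ge0\text{ for all }i.\tag{16}$$

These maps are well defined because $\det N\ge1$.

**Step 2: a cone of vector fields.** Call a map from an open subset of $\mathcal C$ into $\mathcal C$ *attainable* if it is a limit there of elements of $\mathcal T$. Attainability is preserved by composition and by limits. Let $\mathfrak c$ be the set of smooth vector fields $X$ whose local flows $e^{tX}$ are attainable for all $t\ge0$. By continuous dependence of flows, $\mathfrak c$ is closed.

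We use the Euler product formula. Suppose that $G_s$ is attainable for $s\ge0$, is jointly smooth in $s$ and the point, and satisfies $G_s=\mathrm{Id}+s^kX+O(s^{k+1})$. Then the $m$-th iterate of $G_{(t/m)^{1/k}}$ converges to $e^{tX}$ on the domain of the latter, so $X\in\mathfrak c$. This is the convergence theorem for consistent one-step schemes. Applying it to the induced maps on jets gives convergence of all derivatives.

Taking $G_s=e^{sX}e^{sY}$ shows that $\mathfrak c$ is a convex cone. Taking commutators of flows shows that $\mathfrak l=\mathfrak c\cap(-\mathfrak c)$ is a closed Lie algebra. We record three further facts.

- By the necessity part, every field in $\mathfrak l$ is divergence-free.
- Let $\mathcal G$ be the group of diffeomorphisms $\phi$ with $\phi^{\pm1}\in\mathcal T$. Conjugating flows shows that $\mathcal G$ preserves $\mathfrak c$ and $\mathfrak l$.
- If a smooth path of diffeomorphisms starts at $\mathrm{Id}$ and its velocity fields lie in $\mathfrak c$, then its endpoint lies in $\mathcal T$. To see this, approximate the velocity by a field that is piecewise constant in time.

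**Step 3: generators.** For $i\ne j$, let $V_{ij}$ be the field that changes only row and column $i$, by

$$\dot c_{il}=c_{jl}-c_{ij}c_{il}\qquad(l\ne i).$$

At $C=I$ it equals $\partial/\partial c_{ij}$. Differentiating $G_{a,sb}$ at $s=0$ and using (16) gives

$$(a^\top Ca)^{-1/2}\sum_{i\ne j}b_ia_jV_{ij}\in\mathfrak c\qquad\text{if }a\neq0\text{ and all }a_ib_i\ge0.\tag{17}$$

Let $i,j,k$ be distinct, and take $a=e_j-te_k$ and $b=\pm e_i$. Then

$$(1-2tc_{jk}+t^2)^{-1/2}(V_{ij}-tV_{ik})\in\mathfrak l.$$

The Taylor coefficients at $t=0$ also lie in $\mathfrak l$. They are $P_m(c_{jk})V_{ij}-P_{m-1}(c_{jk})V_{ik}$, where $P_m$ is the Legendre polynomial and $P_{-1}=0$. Induction on $m$, simultaneously over all triples, gives $P_m(c_{jk})V_{ij}\in\mathfrak l$. By density of polynomials,

$$f(c_{jk})\,V_{ij}\in\mathfrak l\qquad\text{for all smooth }f\text{ and distinct }i,j,k.\tag{18}$$

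Now take $a=e_2+te_1$ and $b=e_1$ in (17), with $t>0$. Subtract $V_{12}\in\mathfrak l$, divide by $t$, and let $t\downarrow0$. This gives

$$-c_{12}V_{12}\in\mathfrak c,\qquad\operatorname{div}(-c_{12}V_{12})=-(1-c_{12}^2)=-\operatorname{sech}^2x_{12}.\tag{19}$$

**Step 4: $\mathcal G$ is transitive.** Write $C$ as the Gram matrix of a basis of unit vectors $z_1,\dots,z_d$. For constants $\beta_j$, the field $\sum_{j\ne i}\beta_jV_{ij}\in\mathfrak l$ fixes the other vectors and moves $z_i$ by

$$\dot z_i=w-\langle w,z_i\rangle z_i,\qquad w=\sum_{j\ne i}\beta_jz_j.$$

The component of $z_i$ normal to $E=\operatorname{span}\{z_j:j\ne i\}$ solves a homogeneous linear equation and never vanishes. So the flow is complete and lies in $\mathcal G$.

If $z_i$ is not orthogonal to $E$, choose $w$ to be minus its initial projection onto $E$. Then $z_i$ moves along a great circle toward $w/|w|$ and becomes orthogonal to $E$ on the way. Doing this for $i=1,\dots,d$ takes $C$ to $I$.

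**Step 5: $\mathfrak l$ contains every divergence-free field.** Let $\mathfrak b$ be the closed linear span of the bivector fields $X\wedge Y$ with $X,Y\in\mathfrak l$, and put

$$\mathfrak b_0=\{\pi:\ h\pi\in\mathfrak b\text{ for all }h\in C^\infty(\mathcal C)\}.$$

This is a $C^\infty(\mathcal C)$-module, and it is invariant under $\mathcal G$. It is also invariant under Lie derivatives along $Y\in\mathfrak l$, because $h\,\mathcal L_Y\pi=\mathcal L_Y(h\pi)-(Yh)\pi$. We first find an element of $\mathfrak b_0$ that does not vanish at $I$.

Call two correlations *adjacent* if they share exactly one index. List all correlations as $u_1,\dots,u_n$ with consecutive ones adjacent, for example

$$c_{12},\dots,c_{1d},\ c_{2d},\dots,c_{23},\ c_{34},\dots,c_{3d},\ \dots$$

Write $\partial_k=\partial/\partial u_k$, and choose $l$ with $u_l$ adjacent to $u_n$. By (18) there are fields $U_1,\dots,U_n$ such that $f(u_k)U_k\in\mathfrak l$ for all $f$, with $U_k(I)=\partial_{k+1}$ for $k<n$ and $U_n(I)=\partial_l$. By the Leibniz rule,

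$$[\cdots[[f_1(u_1)U_1,\,f_2(u_2)U_2],\,f_3(u_3)U_3]\cdots,\,f_n(u_n)U_n]=\mathcal P_l\big(f_1(u_1)\cdots f_n(u_n)\big),$$

where $\mathcal P_l$ is a linear differential operator of order at most $n-1$ from functions to vector fields. Such products span a dense subspace of $C^\infty(\mathcal C)$, so $\mathcal P_lh\in\mathfrak l$ for every smooth $h$.

Put $\ell=u_1+\dots+u_n$. Then $e^{-\lambda\ell}\mathcal P_l(he^{\lambda\ell})$ is a polynomial in $\lambda$ of degree at most $n-1$. Its coefficient of $\lambda^{n-1}$ is $h\,p_l$, for a field $p_l$ independent of $h$.

In the terms of order $n-1$, no $U_k$ is differentiated. So $p_l(I)$ can be computed with the constant fields $U_k(I)$. For those fields, the first $n-2$ brackets give $\psi\,\partial_n$ with $\psi=f_1f_2'\cdots f_{n-1}'$. The last bracket gives $\psi f_n'\,\partial_l-f_n(\partial_l\psi)\,\partial_n$. Hence

$$p_l(I)=\partial_l-\partial_n.$$

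Since $d\ge3$, there is a second choice $l'\ne l$. The bivector

$$\mathcal P_l(he^{\lambda\ell})\wedge\mathcal P_{l'}(e^{-\lambda\ell})$$

lies in $\mathfrak b$ for every real $\lambda$. It is a polynomial in $\lambda$, and its coefficient of $\lambda^{2n-2}$ is $\pm h\,p_l\wedge p_{l'}$. Therefore $p_l\wedge p_{l'}\in\mathfrak b_0$, and it is nonzero at $I$.

The fields $c_{jk}V_{ij}\in\mathfrak l$ vanish at $I$ and have linear parts $c_{jk}\,\partial/\partial c_{ij}$. Adjacency is a symmetric relation with a connected graph, so these linear parts generate $\mathfrak{sl}_n(\mathbb R)$. The values of $\mathfrak b_0$ at $I$ thus form a nonzero $\mathfrak{sl}_n$-invariant subspace of $\bigwedge^2\mathbb R^n$. By irreducibility it is the whole space. By Step 4 the same holds at every point. A partition of unity shows that $\mathfrak b$ contains all compactly supported bivector fields, and by closedness it contains all bivector fields.

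In Fisher coordinates define $(\partial\pi)^a=\sum_b\partial\pi^{ba}/\partial x_b$. For divergence-free $X,Y$ we have $\partial(X\wedge Y)=[X,Y]$, so $\partial\mathfrak b\subset\mathfrak l$. By the Poincaré lemma, every divergence-free field on $\mathbb R^n$ has the form $\partial\pi$. This proves the claim of this step.

From now on identify $\mathcal C$ with $\mathbb R^n$, and write $x=(x_1,x')$ with $x_1=x_{12}$. A diffeomorphism $\phi$ of Jacobian one is joined to $\mathrm{Id}$ through such diffeomorphisms: use translations, the path $(\phi(tx)-\phi(0))/t$, and a path in $SL_n(\mathbb R)$. By Step 2, all of them belong to $\mathcal G$.

**Step 6: $\mathfrak c$ contains every field of nonpositive divergence.** Let $\mathcal D=\{-\operatorname{div}X:X\in\mathfrak c\}$. By Step 5, a field belongs to $\mathfrak c$ exactly when minus its divergence belongs to $\mathcal D$. Integration in $x_1$ is a continuous right inverse of the divergence. Hence $\mathcal D$ is a closed convex cone. It is invariant under composition with elements of $\mathcal G$, and it contains $\operatorname{sech}^2x_1$ by (19).

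Let $a\in\mathbb R$, and let $w(x')$ be smooth and bounded below by a positive constant. The map

$$x\mapsto\Big(\frac{x_1-a}{w(x')},\ \int_0^{x_2}w(s,x_3,\dots,x_n)\,ds,\ x_3,\dots,x_n\Big)$$

is a diffeomorphism of Jacobian one. So $\operatorname{sech}^2((x_1-a)/w(x'))\in\mathcal D$.

Let $h$ be smooth, positive, and constant outside a compact set. For $\varepsilon>0$, the cone $\mathcal D$ then contains

$$\frac1{2\varepsilon}\int_{\mathbb R}\operatorname{sech}^2\Big(\frac{x_1-a}{\varepsilon h(a,x')}\Big)da=\frac12\int_{\mathbb R}\operatorname{sech}^2\Big(\frac{s}{h(x_1-\varepsilon s,x')}\Big)ds.$$

As $\varepsilon\to0$ this converges to $h$ with all derivatives, by dominated convergence. Such functions $h$ are dense among nonnegative smooth functions, which proves the claim.

**Step 7: conclusion.** Let $F$ be an embedding with $0<\det DF\le1$. Fix a cube $Q=[-R,R]^n$ and a closed ball $B$ containing $Q$ in its interior. By the disc and isotopy extension theorems [Hir76, Ch. 8], there is a compactly supported smooth isotopy $H_t$ of $\mathbb R^n$ with $H_0=\mathrm{Id}$ and $H_1=F$ on $B$.

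Put $j_t=\det DH_t$. Choose a smooth $\zeta:\mathbb R^n\to[0,1]$ that is supported in $B$ and equals $1$ on $Q$. Define $\chi_t(x)=(\eta,x')$ by

$$\int_0^\eta j_t(s,x')\,ds=\int_0^{x_1}j_1(s,x')^{\,t\zeta(s,x')}\,ds.$$

Both integrands are positive and equal $1$ outside a compact set. So $\chi_t$ is a smooth path of diffeomorphisms. Moreover $\chi_0=\mathrm{Id}$, and $\chi_1=\mathrm{Id}$ on $Q$.

The path $F_t=H_t\circ\chi_t$ has Jacobian $j_1^{t\zeta}$. Its velocity field $X_t$ therefore satisfies

$$(\operatorname{div}X_t)\circ F_t=\zeta\log j_1\le0.$$

By Steps 2 and 6, $F_1\in\mathcal T$. Since $F_1=F$ on $Q$ and $R$ is arbitrary, $F\in\mathcal T$. □

### B.2 Proofs of Corollaries 3 and 4

*Corollary 3.* If $2m\le n$, apply Theorem 3 to

$$(u,w,w')\mapsto(f(u)+\varepsilon w,\ -\varepsilon u,\ \varepsilon w'),\qquad u,w\in\mathbb R^m,\quad w'\in\mathbb R^{n-2m}.$$

This is a diffeomorphism of Jacobian $\varepsilon^n$. If $f$ is an orientation-preserving diffeomorphism and $m<n$, use

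$$(u,w)\mapsto\big(f(u),\ \varepsilon(\det Df(u))^{-1/(n-m)}w\big),$$

which has Jacobian $\varepsilon^{n-m}$. In both cases let $\varepsilon\to0$. □

*Corollary 4, part 1.* Take $F=\operatorname{diag}(2,\dots,2,2^{-n})$. Then $I$ is a hyperbolic fixed point of $F\circ r$ with $n-1$ unstable directions. By the implicit function theorem, every filter map that is sufficiently $C^1$-close near $I$ has such a fixed point. Repeat its block of observations periodically.

*Part 2.* Number the states $1,\dots,k$, and take $m=1$. For each letter choose a smooth $f$ that equals the successor of $j$ on $[j-\frac13,j+\frac13]$. Let $B_j$ be the closed ball of radius $\frac13$ about $(j,0)$. The realizable map $(f(u),0)$ sends $B_j$ to the center of the successor's ball. Every map uniformly close to it on these balls sends $B_j$ into that ball. By Lemma 1 this includes the filter map of a suitable block and of all its small perturbations.

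*Part 3.* There is an orientation-preserving diffeomorphism $f$ of $\mathbb R^2$ with a nontrivial uniformly hyperbolic attractor [Ply74; KH95, Ch. 17]. After passing to an iterate, we have:

- a compact neighborhood $N$ of the attractor with $f(N)\subset\operatorname{int}N$;
- a continuous field of closed double cones $K_u$ on $N$, of half-angle less than $\pi/4$, such that $Df$ maps $K_u\setminus\{0\}$ into the interior of $K_{f(u)}$ and stretches its vectors by a factor of at least $4$.

By Corollary 3 with $m=2$, the map $G(u,v)=(f(u),0)$ is realizable. On $\hat N=N\times\{|v|\le1\}$ consider the cones

$$\{(\dot u,\dot v):\dot u\in K_u,\ |\dot v|\le|\dot u|\}.$$

Every map in a small $C^1$-neighborhood of $G|_{\hat N}$ sends $\hat N$ into itself, preserves these cones, and at least doubles $|\dot u|$ on them. Choose a block of observations whose filter map lies in this neighborhood. By Lemma 1 the same is true of all small perturbations of the block. Repeat the block periodically, and let $U=\operatorname{int}\hat N$. After $k$ blocks, perturbed or not, $|\dot u|$ has grown by at least $2^k$ for every vector in the cones. This gives the bound on the derivative.

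An open set $B\subset U$ contains a short segment tangent to the cones. Its images are regular curves tangent to the cones, with lengths tending to infinity. On any set of sufficiently small diameter the cone axis is nearly constant. A curve tangent to the cones inside such a set advances monotonically in a fixed direction, so its length is at most a constant times the diameter. Hence the images of $B$ eventually have diameter bounded below, independently of $B$.

On $\hat N$ the coordinate distance is comparable to $W_2$. Finally, (5) extends both estimates from multiples of the block length to all times. □
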